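# Causal Networks without Acyclicity: Which Conclusions Survive Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spirtes, Glymour and Scheines [1] conjectured that tests of direct dependence and of head-to-head meetings determine the directed graphs representing a distribution. Among directed acyclic graphs (dags) this is true whenever a representing dag exists [2]. One partially oriented graph then summarizes all such dags, and they can be generated from it by removing nodes one at a time [3]. The causal conclusions drawn from this summary presuppose that there is no feedback.

This paper drops that presupposition, under the d-separation semantics of linear feedback systems. We construct a partially oriented graph from which all independences can be read, and a removal algorithm that generates exactly the representing graphs, cyclic or not. The equivalence class turns out to be a product over canonical blocks.

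For every distribution representable by a dag, we then determine which causal conclusions hold without assuming acyclicity. Every conclusion "u causes w" survives. Conclusions "u does not cause w" and "u directly causes w" can fail, and a polynomial-time test for two disjoint paths says exactly when. For arbitrary directed graphs we obtain a complete discovery algorithm, which is polynomial for bounded degree and bounded loop size.

## 1 Introduction

Anyone who plans an intervention needs to know which variables it will affect and which it will leave alone. The standard way of learning this from independence tests assumes that the causal graph is acyclic. Its result is the essential graph, whose arrows are those shared by all dags that fit the tests [2, 4, 5]. Kłopotek [3] proposed to reason about independence directly in this partially oriented graph (pog). He also generated its dags by "legitimate removal" of nodes, a step that appears in [6] as well.

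How much of this rests on acyclicity?

Markets and regulatory systems contain feedback, and d-separation still describes the independences of linear systems with feedback [7]. One might hope that the assumption is harmless at least when some dag fits all the tests perfectly. It is not. In Example 1 below a dag fits perfectly and all edges but one are oriented, yet in the true system all variables except two cause each other.

Richardson characterized equivalence of cyclic graphs [8] and gave the discovery algorithm CCD [9]. He pointed out that CCD can miss features common to all equivalent graphs. Claassen and Mooij [10] simplified the characterization, and explicitly set aside the search for the most informative output. Semnani and Robeva [11] describe a class by a partially ordered partition of the nodes and construct a graph from it. Constraint solvers can handle cycles by exponential search [12]. Equivalence of linear models as sets of distributions is a finer relation, studied in [13, 14].

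The closest result is that of Mooij and Claassen [15]. They proved that the acyclic algorithms remain sound and complete for feedback systems faithful to a different criterion, σ-separation. Linear feedback systems are in general not faithful to that criterion.

The present paper answers the question for d-separation.

- Theorem 2 carries the programme of [3] over to all directed graphs. It gives a separation criterion in a pog, and a removal algorithm whose outputs are exactly the equivalent graphs.
- Theorem 3 is the central result. Whenever a dag fits, it decides for each pair of variables whether one is a cause, or a direct cause, of the other in all, some or none of the equivalent directed graphs. There is no restriction on degrees or on the feedback in those graphs.
- Theorem 4 supplies the orientations missed by CCD for all classes of bounded width, whether or not a dag fits.

Throughout, all variables are observed.

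## 2 A review of d-separation in graphs with cycles

Directed graphs have a finite node set $V$ and no arc from a node to itself. Cycles are allowed, including pairs of opposite arcs. We speak of *arcs* in directed graphs, and of *edges* and *arrows* in undirected or partially oriented graphs. A *clique* is any complete set of nodes, not necessarily maximal.

**Definition 1.** The *family* $F_v$ consists of $v$ and its parents. For $X\subseteq V$, let $\mathrm{Pa}(X)$ be the set of nodes outside $X$ with a child in $X$. Let $\mathrm{An}(X)$ be the set of ancestors of $X$, including $X$. The set $X$ is *ancestral* if $\mathrm{An}(X)=X$. A *strong component* is a maximal set of nodes that are all ancestors of each other. The *moral graph* $M(X)$ has node set $\mathrm{An}(X)$ and joins two nodes if they lie in a common family $F_v$ with $v\in\mathrm{An}(X)$.

**Definition 2.** A trail is *active* given $L$ if its head-to-head nodes are in $\mathrm{An}(L)$ and its other nodes are outside $L$. For disjoint sets $J,K,L$ we write $I(J,K\mid L)$, and say that $L$ *d-separates* $J$ from $K$, if no trail between $J$ and $K$ is active given $L$.

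**Theorem 1** ([16]; [7] for cyclic graphs). *$I(J,K\mid L)$ holds iff $L$ separates $J$ from $K$ in $M(J\cup K\cup L)$.*

We shall use four simple facts.

**(M1)** If $A$ is ancestral, then $x,y\in A$ are adjacent in $M(A)$ iff $I(x,y\mid A\setminus\{x,y\})$ fails.

**(M2)** No set d-separates $x$ and $y$ iff they are adjacent in $M(\{x,y\})$. Equivalently, both lie in a family $F_v$ with $v$ in the strong component of $x$ or of $y$.

**(M3)** Let $A$ be ancestral, and let $D$ be a strong component outside $A$ such that $\mathrm{Pa}(D)$ is a clique of $M(A)$. Then $M(A)$ and $M(A\cup D)$ have the same separations among subsets of $A$.

**(M4)** A connected graph stays connected if we delete a proper subset of its nodes whose outside neighbours form a clique.

The first two follow from Theorem 1. For the last two, replace each excursion of a path into the set concerned by an edge of the clique.

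## 3 The SGS principles without acyclicity

Fix a distribution on $V$. Following Principle III of [1], call a directed graph a *member* if its d-separations are exactly the independences of the distribution. We assume that a member exists. By (M2), the first principle of [1] can be kept.

**Principle I.** Join $x$ and $y$ by an edge iff they are dependent given every set of other variables.

Every arc of every member lies on such an edge. The usual propagation of orientations, however, cannot be kept.

**Example 1.** For $k\ge3$ consider the two-way chain

$$x\to v_1\leftarrow y,\qquad v_1\rightleftarrows v_2\rightleftarrows\cdots\rightleftarrows v_k .$$

It is equivalent to the dag in which $v_1$ has parents $x,y$, the node $v_2$ has parents $x,y,v_1$, and each later $v_t$ has parents $v_{t-2},v_{t-1}$. This is an instance of the construction in Lemma 6. In the essential graph only $v_1-v_2$ is unoriented. The essential graph therefore asserts that $v_k$ causes nothing, although $v_k$ causes every $v_t$ in the chain.

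We use one orientation principle instead.

**Principle II\*.** Orient the edge between $v$ and $u$ towards $u$ if there are $x,y,Z$, with $v\in\{x,y\}\cup Z$ and $u\notin\{x,y\}\cup Z$, such that $I(x,y\mid Z)$ holds and $I(x,y\mid Z\cup\{u\})$ fails.

Such a $u$ is not an ancestor of $v$ in any member, since otherwise adding $u$ would not change the moral graph in Theorem 1. This inference is well known; see [17, Lemma 2]. What we need to find is the structure it leaves undecided.

**Definition 3.** The arrows given by Principle II\* are *firm*. The connected components that remain when they are deleted from the pog are the *blocks*.

The blocks will play a part similar to that of the components of Frydenberg's largest chain graph [18].

## 4 From the principles to all equivalent graphs

In a member, call a strong component $D$ *attached* if $\mathrm{Pa}(D)$ is a nonempty clique of $M(\mathrm{Pa}(D))$. Otherwise call it a *head*.

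**Lemma 1.** *In every member, each block $C$ is a union of strong components, exactly one of which is a head $T$. Every node of $C$ descends from $T$, and $\mathrm{Pa}(C)=\mathrm{Pa}(T)$. The firm arrows are exactly the edges between different blocks, and each points from some $\mathrm{Pa}(C)$ into $C$. They order the blocks acyclically.*

*Proof.* Let $D$ be attached. Choose $t\in\mathrm{Pa}(D)$ with $\mathrm{An}(t)$ maximal under inclusion, and let $S$ be its strong component. Any other $p\in\mathrm{Pa}(D)$ lies together with $t$ in a family $F_v$, where $v\in\mathrm{An}(t')$ for some $t'\in\mathrm{Pa}(D)$. Then $\mathrm{An}(t)\subseteq\mathrm{An}(v)\subseteq\mathrm{An}(t')$, so maximality gives $v\in S$. Hence

$$\mathrm{Pa}(D)\subseteq S\cup\mathrm{Pa}(S).\tag{1}$$

Link $D$ to $S$. These links form a forest whose roots are the heads.

For the moment let $C$ denote the union of one tree, with root $T$. All of $C$ descends from $T$, and (1) gives $\mathrm{Pa}(C)=\mathrm{Pa}(T)$. An arc from one tree to another makes the root of the first an ancestor of the root of the second. So the trees are ordered acyclically. By (M2), an edge between different trees joins some $C$ to $\mathrm{Pa}(C)$. Each tree is connected, so it remains to identify the firm arrows.

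Let $u,v\in C$, and let $I(x,y\mid Z)$ hold with $v\in\{x,y\}\cup Z$. The set $A=\mathrm{An}(\{x,y\}\cup Z)$ contains $T$. Therefore $\mathrm{An}(u)\setminus A$ consists of attached components. Adding them in topological order and using (M3), we obtain $I(x,y\mid Z\cup\{u\})$. So no edge inside $C$ is firm.

Now let $v\in\mathrm{Pa}(T)$ be adjacent to $u\in C$, and put $A=\mathrm{An}(\mathrm{Pa}(T))$. As $T$ is a head, some $x,y\in\mathrm{Pa}(T)$ are nonadjacent in $M(A)$. Let $Z$ consist of the neighbours of $x$ in $M(A)$, together with $v$ if $v\notin\{x,y\}$. Then $I(x,y\mid Z)$ holds.

Take directed paths from $x$ and from $y$ to $u$ that run in $C$ after their first node. Cut both at the first node of the former that lies on the latter. The resulting trail has one head-to-head node, which is an ancestor of $u$. Its other inner nodes lie in $C\setminus\{u\}$, so it is active given $Z\cup\{u\}$. Hence the edge is oriented towards $u$. It is not also oriented towards $v$, because $v\in\mathrm{An}(u)$. ∎

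For a block $C$ write $P=\mathrm{Pa}(C)$. By Lemma 1 this set is the same in all members. Let $C^-$ be the union of the blocks that strictly precede $C$ in the partial order generated by the firm arrows, and let $C^+=C^-\cup C$. Both sets are ancestral in every member.

**Definition 4.** The *block graph* $H_C$ is the subgraph of $M(C^+)$ induced by $C\cup P$. One of its edges is *old* if it is an edge of $M(C^-)$, and *new* otherwise. The pog together with these data is the *annotated pog*.

By (M1), the annotated pog is determined by the independences. By the proof of Lemma 1, it can also be computed from any member in polynomial time.

**Lemma 2.** *In every member, each new edge $e$ of $H_C$ lies in a family $F_v$, $v\in C$, such that either $e$ meets the strong component of $v$, or $e\subseteq P$ and $v$ is in the head of $C$.*

*Proof.* Choose $v\in C^+$ with $e\subseteq F_v$ and $\mathrm{An}(v)$ minimal. Since $e$ is new, $v\in C$. If $e$ misses the strong component $D$ of $v$, then $e\subseteq\mathrm{Pa}(D)$. Were $D$ attached, $e$ would lie in the family of a node of $\mathrm{An}(\mathrm{Pa}(D))$, contradicting minimality. So $D$ is the head. ∎

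In particular, by (M2), the edges of $H_C$ that meet $C$ are edges of the pog. The annotation only adds information about pairs of nodes in $P$.

**Definition 5.** For $W\subseteq V$, let $W^+$ be the union of the sets $C^+$ over the blocks meeting $W$. Let $N(W)$ be the union of the graphs $H_C$ with $C\subseteq W^+$. We say that $L$ *block-separates* $J$ from $K$ if it separates them in $N(J\cup K\cup L)$.

Block separation takes the place of the p-d-separation of [3]. We do not rely on the latter, which needs a repair even for dags. In the graph $x\to a\leftarrow c$, $a\to b\leftarrow c$, the only trail between $x$ and $b$ that is active given $a$ is not minimal in the sense of [3], and so it is overlooked.

We now extend legitimate removal from nodes to sets.

**Definition 6.** Let $B\subseteq C$ be the set of nodes not yet removed, and let $\emptyset\ne D\subseteq B$. The *boundary* $\partial D$ consists of the nodes of $(B\cup P)\setminus D$ that are adjacent to $D$ in $H_C$.

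A *wiring* of $D$ assigns to each $v\in D$ a clique $F_v$ of $H_C$, with $v\in F_v\subseteq D\cup\partial D$, so that:

1. the arcs $u\to v$, for $u\in(F_v\cap D)\setminus\{v\}$, make $D$ strongly connected;
2. every edge of $H_C[D\cup\partial D]$ that meets $D$ lies in some $F_v$.

The removal of $D$ with this wiring is *legitimate* if either $D\neq B$ and $\partial D$ is a clique, or $D=B$ and the wiring also covers all new edges inside $P$.

**Pog-to-graph algorithm.**

1. In a nonempty block, legitimately remove a set and record its wiring.
2. Repeat until all blocks are empty.
3. Output the directed graph whose families are the recorded cliques.

We number the sets removed from $C$ backwards, so that $D_m$ is removed first and $D_1$ last, and put $B_i=D_1\cup\dots\cup D_i$. The sequence $D_1,\dots,D_m$ with its wirings is a *schedule* of $C$.

**Theorem 2.** *The members are exactly the outputs of completed runs of the algorithm. Thus a member is obtained by choosing a schedule for each block independently. Moreover, $I(J,K\mid L)$ holds iff $L$ block-separates $J$ from $K$.*

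*Proof.* Take a member, and list its strong components in $C$ in any topological order $D_1,\dots,D_m$. Then $D_1$ is the head. Let $e$ be an edge of $H_C[P\cup B_i]$ that meets $D_i$. It is new, so by Lemma 2 it lies in some $F_v$ with $v\in D_j$ and $e\cap D_j\ne\emptyset$. The latter gives $j\le i$, while $e\subseteq F_v$ gives $j\ge i$.

Hence the families of $D_i$ form a wiring, and $\partial D_i=\mathrm{Pa}(D_i)$. For $i>1$ this set is a clique, since $D_i$ is attached. By Lemma 2 the head covers the new edges inside $P$. So every member is an output.

Now take any output. Its strong components are the sets $D_i$, and $\mathrm{Pa}(D_i)=\partial D_i$. The graphs $H_C[C]$ and $H_C[C\cup\{p\}]$, for $p\in P$, are connected. By (M4), so are $H_C[B_i]$ and $H_C[D_1\cup\{p\}]$. Hence each $D_i$ with $i>1$ has a parent in $B_{i-1}$, and $\partial D_1=P$. It follows that, for any $W$, the set $\mathrm{An}(W)$ contains the first set $D_1$ of every block in $W^+$.

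In the output we also have $M(W^+)=N(W)$. Indeed, its families are cliques of the block graphs, and they cover all new edges. An old edge of $H_C$ belongs to $H_{C'}$ for an earlier block $C'$, so by induction it is covered by a family of a node in $C^-$.

Enlarge $\mathrm{An}(W)$ to $W^+$ by adding the missing strong components. Proceed through the blocks in topological order, and within a block in order of index. When $D_i\subseteq C$ is added, we have $i>1$ and the current set contains $C^-\cup B_{i-1}$. Its moral graph therefore contains $H_C[P\cup B_{i-1}]$, in which $\mathrm{Pa}(D_i)$ is a clique. By (M3), separation among subsets of $W$ is the same in $M(W)$ as in $N(W)$.

So in every output d-separation coincides with block separation. Since some member is an output, all outputs are members. ∎

## 5 From the essential graph to the conclusions that survive

In this section we assume that some member is a dag. Let $E$ be the essential graph. Its *chain components* are the connected components of its unoriented edges. A path in $E$ is *possibly directed* if it never goes against an arrow. We need two standard facts [4, 5].

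**(E1)** No arrow joins two nodes of one chain component, and $a\to b-c$ in $E$ implies $a\to c$.

**(E2)** The dag members arise by orienting the chain components independently, without cycles and without head-to-head meetings of nonadjacent parents. Any clique of a chain component can be put first, in any order.

These have the following consequence.

**(E3)** Suppose that in a dag member every unoriented edge of $E$ at $s$ points away from $s$. Then $s$ is an ancestor of each node that it reaches by a possibly directed path.

Indeed, shortest unoriented paths from $s$ must be directed away from $s$ by (E2). By (E1), a parent in $E$ of one node of a chain component is a parent of all its nodes.

Firm arrows are arrows of $E$. Call the other arrows of $E$ *soft*. They are the arrows inside blocks.

**Definition 7.** A node $u$ is *exposed* to an unoriented edge $z-z'$ if there are directed paths of soft arrows from $z$ to $u$ and from $z'$ to $u$ that have only $u$ in common.

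In Example 1, every $v_t$ with $t\ge3$ is exposed to $v_1-v_2$.

**Theorem 3.** *Suppose that some member is a dag, and let $u\ne w$.*

*(a) $u$ is an ancestor of $w$ in all members iff it is one in all dag members.*

*(b) $u$ is an ancestor of $w$ in some member iff $E$ has a possibly directed path to $w$, either from $u$ or from an end of an edge to which $u$ is exposed.*

*(c) If $u$ meets no unoriented edge and is exposed to none, then in every member $u$ lies on no cycle and has the same parents as in $E$. Otherwise $u$ lies on a cycle in some member, and no node is a parent of $u$ in all members.*

*(d) $u$ is a parent of $w$ in some member iff the two are adjacent in $E$ and the condition in (b) holds.*

Exposure is a maximum flow problem, and the acyclic question in (a) is solved in [19]. All four conditions can therefore be checked in polynomial time.

For the proof, fix a block $C$ and write $H=H_C$. In a dag member the head is a single node, so $P$ is a clique of $H$. Call an ordering of $B\subseteq C$ *perfect* if the earlier neighbours of each node in $H[P\cup B]$ form a clique. Here the nodes of $P$ count as earlier than all others.

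By Theorem 2, the dag members are given on $C$ by the perfect orderings of $C$, each node having its earlier neighbours as parents. The condition on the last removal holds automatically, because by (M4) the first node is adjacent to all of $P$. In particular, $H$ is chordal.

A node is *simplicial* if its neighbours form a clique. We use Dirac's theorem [20] in this form: if a clique of a chordal graph omits some node, then there is a simplicial node outside that clique.

A *wired partition* of $B\subseteq C$ is a partition $D_1,\dots,D_m$ in which every $D_i$ has a wiring and a complete boundary, both taken in $H[P\cup D_1\cup\dots\cup D_i]$. Since $P$ is a clique, every schedule is a wired partition of $C$.

**Lemma 3.** *For every wired partition of $B$, some perfect ordering of $B$ lists $D_1$, then $D_2$, and so on. In it the first node of $D_i$ is adjacent to all of $\partial D_i$, and every other node of $D_i$ has an earlier neighbour in $D_i$.*

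*Proof.* By Dirac's theorem we can delete simplicial nodes of $D_i$ from $H[D_i\cup\partial D_i]$ until only the boundary is left. List them in reverse order. By (M4), the graphs $H[D_i]$ and $H[D_i\cup\{p\}]$, for $p\in\partial D_i$, stay connected during the deletions. This gives the second assertion. ∎

Applying Lemma 3 to all blocks of a member gives a dag member, which we call a *refinement* of it.

**Lemma 4.** *If $z\in B$ is simplicial in $H[P\cup B]$, then deleting $z$ from a wired partition of $B$ leaves a wired partition of $B\setminus\{z\}$. An empty part is discarded.*

*Proof.* Boundaries can only shrink. Let $z\in D_i$, and delete $z$ from the wirings of later parts. If $D_i=\{z\}$, we are done.

Otherwise $z$ has a child in $D_i$. Let $Q$ be the clique of all neighbours of $z$ in $P\cup D_1\cup\dots\cup D_i$. Make $Q$ the family of every child of $z$ in $D_i$. Each family of $D_i$ that contained $z$ was a subset of $Q\cup\{z\}$, so the remaining edges are still covered. Each passage $p\to z\to c$ with $p\neq c$ is replaced by an arc $p\to c$, so $D_i\setminus\{z\}$ is strongly connected. ∎

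Now fix $u\in C$. Delete simplicial nodes belonging to $C\setminus\{u\}$ from $H$, one at a time, for as long as possible. Let $A$ be what remains of $C$. Then $u$ is the only node of $A$ that is simplicial in $H[P\cup A]$.

By Dirac's theorem the deletions can be continued through $A$. Reversing them gives a perfect ordering of $C$ that begins with the nodes $v_1,\dots,v_k=u$ of $A$. Let $G_u$ be a dag member that uses this ordering, and write $F_i$ for the family of $v_i$ in $G_u$.

Cut the sequence $v_1,\dots,v_k$ into *layers*, keeping $v_i$ and $v_{i+1}$ together iff $F_i\subset F_{i+1}$. In Chickering's terms [21], the arc between them is then covered.

**Lemma 5.**

*(i) A node of $P\cup\{v_1,\dots,v_i\}$ that has a neighbour among $v_{i+1},\dots,v_k$ lies in $F_{i+1}$.*

*(ii) The last layer is $\{u\}$, and consecutive layers are completely joined. For every other layer $\Lambda$ there is a node $x_\Lambda$, in $P$ or in an earlier layer, that is adjacent to all of $\Lambda$ and to no node of a later layer.*

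*(iii) Every perfect ordering of $A$ lists the layers in order. An edge inside $A$ is unoriented in $E$ iff its ends are in the same layer.*

*Proof.* (i) Each $v_i$ with $i<k$ has a later neighbour in $A$, as it is not simplicial. We use downward induction, the case $i=k-1$ being clear. For smaller $i$, a node as in the statement is adjacent to $v_{i+1}$ or, by induction, lies in $F_{i+2}$. The clique $F_{i+2}$ contains $v_{i+1}$, again by induction. So the node is adjacent to $v_{i+1}$ in both cases.

(ii) Let $v_e$ be the last node of a layer $\Lambda$. A node of $\Lambda$ with no neighbour in a later layer has all its neighbours in $P\cup A$ inside $F_e$. It is then simplicial, and so equals $u$. Thus the last layer is $\{u\}$. For any other layer, (i) gives $\Lambda\subseteq F_{e+1}$, and $F_{e+1}$ is contained in every family of the next layer.

Choose $x_\Lambda\in F_e\setminus F_{e+1}$. It lies outside $\Lambda$ and is adjacent to all of $\Lambda\subseteq F_e$. By (i) it has no neighbour in a later layer.

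(iii) Read a perfect ordering backwards, as a sequence of deletions of simplicial nodes. Suppose that all layers after $\Lambda'$ are gone, all layers before it are intact, and some $w\in\Lambda'$ remains. We show that a node $y$ of an earlier layer $\Lambda$ is not simplicial.

If $y$ had no neighbour in $\Lambda'$ or beyond, its neighbourhood is unchanged, so it is still not simplicial. Otherwise $y$ is adjacent to $w$ by (i). It then has the nonadjacent neighbours $w$ and $x_\Lambda$. Hence the layers must be deleted from last to first.

A perfect ordering of $C$ restricts to one of $A$. So edges between layers have the same direction in all dag members. The nodes of a layer can be permuted freely, since their earlier neighbours stay inside the clique $F_e$. So edges within a layer are unoriented. ∎

The next lemma builds a feedback loop from an exposure. Passing families between neighbouring nodes is related to the parent exchanges of [13].

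**Lemma 6.** *Let $u$ be exposed to $z-z'$, and let $y$ be the predecessor of $u$ on either of the two paths. Then there is a member in which $u$ lies on a cycle, $y$ is the only parent of $u$, and $u$ is an ancestor of every node that $z$ reaches by a possibly directed path.*

*Proof.* Both paths are directed in $G_u$ and lie in $C$, so they lie in $A$. By Lemma 5, $z$ and $z'$ belong to one layer, which is not the last. Let $v_i$ be its first node. Then $F_i\subset F_{i+1}$. Put $D=\{v_i,\dots,v_k\}$ and define

$$F'_{v_t}=F_{t+1}\quad(i\le t<k),\qquad F'_u=\{u,y\}.$$

We check that this is a wiring of $D$ in $H[P\cup A]$. Each node lies in its new family, by Lemma 5(i). Every edge meeting $D$ lies in one of $F_i,\dots,F_k$, and $F_i\subset F_{i+1}$, so all these edges are covered. The arcs $v_{t+1}\to v_t$ lead from every node of $D$ to $v_i$.

For $i<t<k$, one of the two paths avoids $v_t$, and its first node is equal or adjacent to $v_i$. Hence some edge joins a node $v_j$, $i\le j<t$, to a node of $D$ after $v_t$. By Lemma 5(i), $v_j\in F_{t+1}$, so $v_j\to v_t$ is an arc of the wiring. Together with $y\to u$, this shows by induction that $v_i$ reaches all of $D$.

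The boundary of $D$ is the clique $F_i\setminus\{v_i\}$. If $i=1$, then $F_2$ covers all edges inside $P$. So in the schedule of $G_u$ we may replace the singletons $v_i,\dots,v_k$ by $D$. By Theorem 2 the result is a member. It keeps all ancestor relations of $G_u$, and in it $u$ is an ancestor of $v_i$. Finally, by Lemma 5(iii), fact (E3) applies to $v_i$ in $G_u$, and $v_i$ is in the chain component of $z$. ∎

Conversely, exposure accounts for every loop that leaves a chain component.

**Lemma 7.** *Let $D$ be the strong component of $u$ in a member, and let $d$ be the first node of $D$ in a refinement. Then the chain component of $d$ contains $u$, or it contains an edge to which $u$ is exposed.*

*Proof.* Apply Lemma 4 to the deletions that produced $A$. This gives a wired partition of $A$ with $D'=D\cap A$ as one of its parts. By Lemmas 3 and 5(iii), $D'$ is the last part, and it consists of a nonempty subset $S$ of some layer $\Lambda$ together with all later layers.

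*First, $S$ lies in the chain component of $d$.* Let $z\in S$. By Lemma 3 the refinement has a directed path from $d$ to $z$ inside $D$. Suppose that it uses an arrow of $E$, and let $a$ be the tail of the last one. By (E1), $a\to z$ is an arrow of $E$. Hence $a$ belongs to $A$, and to a layer before $\Lambda$. This contradicts $a\in D'$. So the path is unoriented in $E$.

If $\Lambda=\{u\}$, we are done. Assume from now on that $\Lambda\ne\{u\}$.

*Second, $|S|\ge2$.* Suppose that $S=\{z\}$. The only neighbour of $x_\Lambda$ in $D'$ is $z$. So a family of the wiring that covers the edge $x_\Lambda z$ meets $D'$ only in $z$, and it must be the family of $z$. Then $z$ has no parent in $D'$, contradicting strong connectivity.

*Third, $H[D']$ has no cut node.* If $c$ were one, each connected component of $H[D'\setminus\{c\}]$ would contain a parent of $c$, by strong connectivity. But the parents of $c$ form a clique.

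Now let $c\in D'\setminus\{u\}$. We claim that some directed path of $E$ leads from $S$ to $u$ inside $D'\setminus\{c\}$. Consecutive layers are completely joined by arrows, and $|S|\ge2$. So we can pass from layer to layer, unless $c$ alone forms a layer after $\Lambda$. In that case some edge of $H[D']$ jumps over this layer, because $c$ is not a cut node, and we use that edge.

By Menger's theorem there are two directed paths from $S$ to $u$ in $D'$ with only $u$ in common. Their arrows are soft, and their first nodes are joined by an unoriented edge inside $S$. ∎

*Proof of Theorem 3.* (a) Each arc of a refinement lies inside a strong component $D$ of the original member or enters $D$ from $\mathrm{Pa}(D)$. So every ancestor relation of the refinement holds in the original member. A relation common to all dag members is therefore common to all members. The converse is trivial.

(b) For paths from $u$, sufficiency follows from (E3) applied to $u$ in $G_u$. For the other paths it is Lemma 6.

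Conversely, let $u$ be an ancestor of $w$ in a member, and take $D$ and $d$ as in Lemma 7. In the refinement, the first node of each strong component is a child of all parents of that component and an ancestor of all its nodes. So $d$ is an ancestor of $w$ in the refinement, and $E$ has a possibly directed path from $d$ to $w$. Lemma 7 now gives the required path.

(c) Suppose that $u$ is exposed to no edge, but its strong component $D$ in some member contains another node $u'$. By Lemma 7, $u$ is in the chain component of $d$. By the same lemma applied to $u'$, this chain component contains $u'$ or an edge. Either way, $u$ meets an unoriented edge.

Under the first hypothesis of (c), $u$ therefore lies on no cycle in any member. Its family is then unchanged by refinement, so its parents are its parents in $E$.

If $u$ is exposed, Lemma 6 gives two members in which $u$ lies on a cycle, and its parent sets in them are disjoint.

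If $u-u'$ is unoriented, (E1) and (E2) give a dag member with $F_{u'}=F_u\cup\{u'\}$, in which $u'$ is not a parent of $u$. Choose a topological order with $u'$ directly after $u$. In the schedule, merge these two singletons, keep $F_{u'}$, and give $u$ the family $\{u,u'\}$. This is again a schedule. In the resulting member $u$ lies on a cycle and $u'$ is its only parent. So again no parent is common to all members.

(d) Necessity is clear. Let $u$ be adjacent to $w$ and an ancestor of $w$ in a member. By (M2), both lie in a family $F_v$ with $v$ in the strong component of $u$ or of $w$. In the first case $w$ is also an ancestor of $u$. So $v$ is in the strong component $D$ of $w$ in both cases.

If $v=w$, we are done. Otherwise take a directed cycle through the arc $w\to v$, and pass each family on it to the preceding node. This is the familiar cycle reversal (see [13]). Every node lies in its new family, and the same edges are covered.

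Strong connectivity is kept too. A set $X\subseteq D$ is closed under taking parents in $D$ iff exactly $|X|$ of the sets $F_c\cap D$, $c\in D$, are contained in $X$. This count does not depend on which node holds which family. So we obtain a member, and in it $u$ is a parent of $w$. ∎

## 6 When no dag fits

Theorem 2 does not need a dag member, and it leads to a complete algorithm in general. By *completing the orientation* we mean deciding, for each ordered pair of adjacent nodes, whether the first is an ancestor of the second in all, some or no members. This gives the edge marks of the most informative partial ancestral graph of [9].

**Theorem 4.** *Let $t$ be the largest treewidth of a block graph. The orientation can be completed from the annotated pog in time $f(t)\,|V|^{O(1)}$, for a computable function $f$. In every member, $t<\max_D|D\cup\mathrm{Pa}(D)|$, the maximum being over strong components. Given a bound $\Delta$ on the degree of $M(V)$, the annotated pog can be found with $|V|^{O(\Delta)}$ independence tests.*

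*Proof.* Lemma 1 settles both ends of a firm arrow. Ancestry between two nodes of a block $C$ depends only on the schedule of $C$. A set of arcs on edges of $H_C$, with heads in $C$, comes from a schedule iff:

1. all families are cliques;
2. one strong component $T$ is ancestral to all of $C$, and the parents of each other strong component in $C$ form a clique;
3. the conclusion of Lemma 2 holds with $T$ as head.

These conditions are necessary by Theorem 2 and Lemmas 1 and 2. They are sufficient because the first part of the proof of Theorem 2 uses nothing else.

The conditions, and ancestry itself, can be expressed in monadic second-order logic over the nodes and ordered adjacent pairs of $H_C$. By the theorems of Courcelle and Bodlaender [22], each fixed sentence of this logic can be decided in linear time at bounded treewidth. For every ordered adjacent pair we ask whether some schedule has the ancestor relation, and whether some schedule lacks it.

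By (1) and Lemma 2, the sets $D\cup\mathrm{Pa}(D)$ with $D\subseteq C$ form a tree decomposition of $H_C$. This gives the bound on $t$.

For Principle I it suffices to try sets of size at most $\Delta$, since the neighbours of $x$ in $M(\{x,y\})$ separate $x$ from a nonadjacent $y$. For Principle II\*, the proof of Lemma 1 supplies a witness with $|Z|\le\Delta+1$. The annotation needs two tests per block and pair of nodes, by (M1). ∎

A bound on loop size alone would not be enough.

**Proposition 5.** *Deciding whether a node is a non-ancestor of an adjacent node in all members is coNP-complete, even given a member whose strong components have at most four nodes.*

*Proof.* A schedule certifies a negative answer. For hardness, let $X\ne K_5$ be a connected graph with at least one edge and maximum degree at most four. Deciding whether $X$ is 3-colourable is NP-complete, while a 4-colouring $X_1,\dots,X_4$ can be found in polynomial time [23].

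Make the nodes of $X$ parentless, and give each nonadjacent pair of them a new common child. Add nodes $r_1,\dots,r_4$ that are parents of each other, and likewise $s_1,\dots,s_4$. Make $X_i$ parents of $r_i$ and of $s_i$. Make all the common children parents of $r_1$, and make $r_1$ a parent of every $s_i$. Finally add a node $b$ with parents $s_1,s_2$.

By Lemma 1, $C=\{s_1,\dots,s_4,b\}$ is a block with $P=V(X)\cup\{r_1\}$. On $V(X)$ the block graph is the complement of $X$, and all edges inside $P$ are old.

If $b$ is an ancestor of $s_1$ in a member, then $b$ and a child of $b$ in $C$ both have their families inside $\{s_1,s_2,b\}$. The other three families must cover $V(X)$, so $X$ is 3-colourable.

Conversely, take a 3-colouring. Give $s_1$ and $b$ the family $\{s_1,s_2,b\}$. Give each of $s_2,s_3,s_4$ one colour class together with $\{r_1,s_1,\dots,s_4\}$. This is a schedule with a single part, so $b$ is an ancestor of $s_1$ in a member. ∎

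## 7 Discussion and Conclusions

We have shown that both tools proposed in [3], separation in a pog and generation of all equivalent graphs by removal, have counterparts for arbitrary directed graphs. With them we determined exactly what the assumption of acyclicity contributes when a dag fits the tests. It contributes nothing to conclusions that one variable causes another. It is needed for conclusions of no influence only at exposed nodes. It is needed for conclusions of direct influence exactly at nodes that are exposed or meet an unoriented edge.

Two consequences of Theorem 3(c) deserve mention. First, the independences rule out feedback altogether iff they are those of a dag whose essential graph is fully oriented. That dag is then the only member.

Second, let $u$ be unexposed and meet no unoriented edge. In any linear system whose graph is a member, the error term of $u$ is then independent of the parents of $u$ in $E$. The total effects of $u$ are therefore obtained by the usual regression adjusted for these parents, whatever feedback is present elsewhere.

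Some questions remain. Theorem 3 and Proposition 5 leave open the complexity of orientation when the given member has strong components of size at most two or three. We have also assumed that all variables are observed. It would be useful to know whether Theorem 3(a) remains true with hidden variables, and what replaces exposure there.
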